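# Exact Convexification of the Correntropy Induced Losses for Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of regression with the maximum correntropy criterion concerns the global minimizer of a non-convex problem that is NP-hard to approximate. We show that the risk of this minimizer can nevertheless be matched by convex optimization, at every scale σ and for every distribution with responses in [−M, M]. The correntropy induced loss has an exact convex reformulation in the first k powers of the prediction, with a rounding rule that loses nothing. The least such k is of order 1 + M²/σ², independently of the accuracy required. Consequently, for fixed M/σ, linear predictors in dimension d can be learned to excess risk ε in time polynomial in d and 1/ε. Statistical query and sparse parity lower bounds show that the exponent of d has the optimal order. Under a margin condition, a convex program also recovers the target function at the fast rate. Finally, we classify smooth losses in general. Subject to a non-degeneracy condition and the hardness of sparse parities, a loss is tractable exactly when none of its conditional risks has an infinitely flat minimum.

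**Keywords:** correntropy, robust regression, non-convex loss, convex surrogate, agnostic learning, statistical query

## 1. Introduction and Motivation

Correntropy measures the similarity of two random variables $U,V$ by $\mathbb E\exp\{-(U-V)^2/\sigma^2\}$ (see Liu et al., 2007). Feng et al. (2015) studied it within learning theory through the following loss, also known as the Welsch loss.

**Definition 1** *The correntropy induced loss with scale $\sigma>0$ is*
$$\ell_\sigma(y,t)=\sigma^2\big(1-e^{-(y-t)^2/\sigma^2}\big).$$

Given an i.i.d. sample $\{(x_i,y_i)\}_{i=1}^m$ from a distribution $\rho$ and a hypothesis space $\mathcal H$, the maximum correntropy criterion for regression (MCCR) solves
$$\min_{f\in\mathcal H}\frac1m\sum_{i=1}^m\ell_\sigma(y_i,f(x_i)).\tag{1}$$

Feng et al. (2015) proved convergence rates when σ grows with $m$, and when σ is fixed above a threshold. Above that threshold, $\ell_\sigma$ is convex on all residuals that can occur. The loss is valued for its behavior below the threshold, where it discounts gross errors. Later statistical theory reaches this regime (see Feng et al., 2020; Feng and Ying, 2020), but it concerns a global minimizer of (1). The algorithms in use are only guaranteed to find stationary points, as Feng et al. (2015) observe. In fact, (1) is NP-hard even to a constant accuracy (Proposition 17).

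This leaves two questions.

- Can the risk of the global minimizer be matched in polynomial time when σ is small, without a model for the noise?
- What does a small σ cost in computation, and which property of a loss decides whether it is tractable?

We answer both. The main idea is to approximate the loss by polynomials *relative to the conditional excess risk*. Uniform approximation needs a degree that grows as the error decreases. We show that a relative error of 1/4 already gives an exact convex reformulation, and that a fixed degree achieves it.

Section 2 states the results and compares them with earlier work. Section 3 constructs the reformulation, and Section 4 derives the algorithms and rates. Section 5 proves the lower bounds. Section 6 treats other losses, and Section 7 concludes.

## 2. Theoretical Results and Discussions

### 2.1 Definitions and Assumptions

Responses and predictions lie in $[-M,M]$. Since $\ell_\sigma(My,Mt)=M^2\ell_{\sigma/M}(y,t)$, we rescale so that $M=1$, and write
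$$T=[-1,1],\qquad a=M/\sigma .$$
A *loss* is a Lipschitz function $\ell:T\times T\to\mathbb R$. Let $\mathcal P$ be the weakly compact set of probability laws on $T$. For $P\in\mathcal P$, the conditional risk, its minimum and its excess are
$$R_P(t)=\int\ell(y,t)\,dP(y),\qquad r_P=\min_{t\in T}R_P(t),\qquad g_P=R_P-r_P .$$

**Definition 2 (Convex Lift)** *Let $k\ge1$ and $v(t)=(t,t^2,\dots,t^k)$. A convex lift of degree $k$ of $\ell$ is a function $L:T\times\mathbb R^k\to\mathbb R$, convex in its second argument, such that:*

1. *$L(y,v(t))\le\ell(y,t)$ for all $y,t\in T$;*
2. *for every $u\in\mathbb R^k$ there is $\mu_u\in\mathcal P$ with $\int\ell(y,t)\,d\mu_u(t)\le L(y,u)$ for all $y\in T$.*

*The least such $k$ is denoted $\deg(\ell)$, and is infinite if there is none.*

Thus nothing is lost in passing from $t$ to $v(t)$, or in returning from $u$ to a prediction drawn from $\mu_u$. Convex losses have degree one.

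A *randomized predictor* $\mu$ assigns a law $\mu_x\in\mathcal P$ to each input. Its risk is $\mathcal E(\mu)=\mathbb E\int\ell(Y,t)\,d\mu_X(t)$. Functions are the special case of point masses.

Let $K$ be a positive semidefinite kernel with $K(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H_K$. For $B\ge1$ we compete with
$$\mathcal H_B=\{f:\|f\|_K\le B,\ |f(X)|\le1\text{ a.s.}\},$$
or, for inputs in $\mathbb R^d$, with
$$\mathcal H_{\rm lin}=\{\langle w,\cdot\rangle:|\langle w,X\rangle|\le1\text{ a.s.}\}.$$
The second class has no constraint on $\|w\|$ or $\|X\|$.

An algorithm *ε-learns* $\ell$ if, for every $\rho$ on $\mathbb R^d\times T$, it returns with probability at least 2/3 a randomized predictor of risk at most $\inf_{\mathcal H_{\rm lin}}\mathcal E+\varepsilon$. Its running time includes reading the sample and making one prediction. We call $\ell$ *tractable* if this is possible in time polynomial in $d$ and $1/\varepsilon$. Losses and kernels are assumed efficiently computable, and polynomial factors in the bit length of the data are suppressed.

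A *statistical query* algorithm with tolerance τ sees $\rho$ only through expectations of functions bounded by 1, each reported with error at most τ.

Each of the following assumptions is used only where it is named.

**Assumption 1 (Margin Assumption)** *There are $f^\star\in\mathcal H_B$ and $\kappa>0$ such that, for almost every $x$ and all $t\in T$,*
$$\mathbb E[\ell(Y,t)-\ell(Y,f^\star(x))\mid X=x]\ge\kappa(t-f^\star(x))^2 .$$

**Assumption 2 (Complexity Assumption)** *There is $0<s<2$ such that, for each $j\ge1$, the unit ball of $\mathcal H_{K^j}$ satisfies $\log\mathcal N_2(\eta)\le c_j\eta^{-s}$ for all $\eta>0$. Here $K^j$ is the pointwise power, and $\mathcal N_2$ is the supremum of the $L^2$ covering numbers over empirical measures.*

**Assumption 3 (Parity Assumption)** *Let $b$ be uniform on $\{\pm1\}^d$ and $\chi_S(b)=\prod_{i\in S}b_i$. Let $\beta\in\{\pm1\}$ satisfy $\mathbb E[\beta\mid b]=\chi_S(b)/2$. There is $c_0>0$ such that, for every sufficiently large fixed $k$, no randomized algorithm running in time $O(d^{c_0k})$ recovers every $S$ of size $k$ with probability 2/3 from samples of $(b,\beta)$.*

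This is the usual conjecture on sparse parities with noise. The best known algorithms take time $d^{\Omega(k)}$ (see Valiant, 2015).

### 2.2 Main Results

Throughout this subsection, $k_\sigma=\lceil 920a^2+24\rceil$.

**Theorem 3** *For every $\sigma>0$,*
$$\frac{M^2}{\sigma^2}-1\ \le\ \deg(\ell_\sigma)\ \le\ k_\sigma .$$

The lift yields an algorithm that needs no noise model.

**Theorem 4** *Let $\ell=\ell_\sigma$. There is an algorithm whose output $\hat\mu$ satisfies, for every $\rho$ with $Y\in T$ and with confidence $1-\delta$,*
$$\mathcal E(\hat\mu)-\inf_{f\in\mathcal H_B}\mathcal E(f)\le C_\sigma\,\frac{B^{k_\sigma}+\sqrt{\log(2/\delta)}}{\sqrt m},\qquad C_\sigma=e^{O(1+a^2)} .$$
*Given $2m$ observations, the same bound holds for $\mathcal H_{\rm lin}$ with $B$ replaced by $2d$. The running time is a polynomial of absolute degree in $m$, $k_\sigma$ and, in the linear case, $d$. In particular, $\ell_\sigma$ can be ε-learned in time*
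$$(2d)^{O(1+M^2/\sigma^2)}\,\varepsilon^{-O(1)},$$
*where both implied constants are absolute.*

Under the Margin Assumption, no rounding is needed.

**Theorem 5** *Let $\ell=\ell_\sigma$ with any fixed $\sigma>0$, and suppose that the Margin and Complexity Assumptions hold. A convex program, solvable in time polynomial in $m$, gives $\hat f$ with $\|\hat f\|_K\le B$ such that, with confidence $1-\delta$,*
$$\|\hat f-f^\star\|^2_{L^2(\rho_X)}\le C\log(2/\delta)\,m^{-2/(2+s)} .$$
*The constant $C$ does not depend on $m$ or $\delta$.*

The order of the exponent of $d$ in Theorem 4 is optimal.

**Theorem 6** *Let $a^2\ge2$ and $k_0=2\lfloor a^2/2\rfloor+1$. There is $\varepsilon_0>0$, depending only on $a$, with the following properties.*

1. *If a statistical query algorithm $\varepsilon_0$-learns $\ell_\sigma$ with $N$ queries of tolerance τ, then $N/\tau^2=\Omega(d^{k_0})$.*
2. *Under the Parity Assumption, for all sufficiently large $a$, no algorithm $\varepsilon_0$-learns $\ell_\sigma$ in time $O(d^{c_0k_0-2})$.*

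The last result covers general losses. A *flat minimum* of a smooth loss is a pair $(P,t_0)\in\mathcal P\times T$ such that $g_P$ and all its derivatives vanish at $t_0$.

**Theorem 7** *Let $\ell\in C^\infty(T\times T)$.*

1. *If $\ell$ has no flat minimum, then $\deg(\ell)<\infty$ and $\ell$ is tractable.*
2. *Suppose that $\ell$ has a flat minimum, and that no function $\ell(y,\cdot)$ has a terminating Taylor series at any point of $T$. Then $\deg(\ell)=\infty$, and no statistical query algorithm ε-learns $\ell$ with $N$ and $1/\tau$ polynomial in $d$ and $1/\varepsilon$. Under the Parity Assumption, $\ell$ is not tractable.*

### 2.3 Discussions and Comparisons

#### 2.3.1 The Assumptions

The predictor in Theorem 4 is randomized and need not belong to $\mathcal H$. Proposition 17 shows why one should not insist on solving (1) within $\mathcal H$. The bound on $Y$ is also needed, as explained in Subsection 5.2. Within that bound, outliers may be asymmetric, may depend on the input, and may form a majority.

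The Margin Assumption says that $f^\star(x)$ is a non-degenerate global mode of the smoothed conditional law, uniformly in $x$. It need not be the conditional mean or median. If the noise $\epsilon$ is symmetric and $|\epsilon|\le M_0$, then $\cosh z\le e^{z^2/2}$ gives
$$\mathbb E e^{-(\epsilon-u)^2/\sigma^2}\le e^{-u^2(1-2M_0^2/\sigma^2)/\sigma^2}\,\mathbb Ee^{-\epsilon^2/\sigma^2}.$$
So the assumption holds for such noise whenever $\sigma>\sqrt2M_0$.

The Complexity Assumption holds for Gaussian and Matérn kernels on a cube. Powers of the former are Gaussian, and powers of the latter generate the same Sobolev space. For these kernels, Theorem 5 carries the rate in Theorem 6 of Feng et al. (2015) into the non-convex regime, with an efficient estimator.

#### 2.3.2 Related Studies on Algorithms

Guarantees for local optimization of redescending losses rest on assumptions about the design and the noise (see Mei et al., 2018; Hammouda et al., 2024; Montanari and Saeed, 2026). Yu et al. (2012) discuss the NP-hardness of minimizing bounded losses and give an approximate convex relaxation. Without distributional assumptions, Zhang et al. (2015) handle Lipschitz non-convex losses in time exponential in $1/\varepsilon^2$.

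The closest method is that of Shalev-Shwartz et al. (2011), developed by Goel et al. (2017). It replaces a nonlinearity by a uniformly accurate polynomial or power series, and then learns in a larger kernel space. We borrow the passage to a larger space. However, a uniformly accurate polynomial for the Gaussian has degree tending to infinity with $1/\varepsilon$, so the exponent of $d$ is unbounded. Using the whole power series instead costs a factor exponential in $B^2/\sigma^2$. We know of no published distribution-free bound for $\ell_\sigma$ at small σ that is polynomial in $d$ and $1/\varepsilon$ together.

#### 2.3.3 Related Studies on Convexification and Hardness

Lifting to moments is standard in polynomial optimization (Lasserre, 2001). Liftings of increasing dimension are used to approximate non-convex losses in imaging (see Ochs et al., 2018; Bauermeister et al., 2022). Ramaswamy and Agarwal (2016) study the least dimension of a consistent convex surrogate for a discrete loss. Dearborn and Frongillo (2020) prove that the mode and the modal interval are not functions of any finite-dimensional identifiable property. Theorem 3 shows that Gaussian smoothing gives a finite-dimensional convex surrogate. Its compatibility with powers of $f$ is what makes it useful for a restricted hypothesis space.

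Our zero count follows the complex-analytic treatment of Gaussian mixtures by Dytso et al. (2020) and Polyanskiy and Wu (2020). Our lower bounds use the parity argument of Blum et al. (1994), and embed sparse parities in a learning problem in the spirit of Klivans and Kothari (2014). Gauss–Hermite quadrature was used for statistical query bounds by Diakonikolas et al. (2017). There it shapes the input distribution, whereas here it flattens the conditional risk.

## 3. Connections between MCCR and Convex Models

### 3.1 From Relative Approximation to a Convex Lift

**Definition 8** *A loss $\ell$ is $k$-approximable if, for every $P\in\mathcal P$, there are real polynomials $p_y$ of degree at most $k$, with coefficients continuous in $y$, such that*
$$|\ell(y,t)-p_y(t)|\le g_P(t)/4\qquad\text{for all }y,t\in T.\tag{2}$$

These polynomials depend on $P$, but they enter only the analysis. The lift itself is explicit. Put $\Lambda=3^{k+1}\|\ell\|_\infty+1$ and
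$$L(y,u)=\max_{\|\theta\|_\infty\le\Lambda}\ \min_{t\in T}\big\{\ell(y,t)+\langle\theta,u-v(t)\rangle\big\}.\tag{3}$$
As a function of $u$, this is a maximum of affine functions. It is therefore convex, and it is Λ-Lipschitz for the norm $\|\cdot\|_1$. In $y$ it inherits the Lipschitz constant of $\ell$.

For a polynomial $q(t)=q_0+\sum_{j=1}^kq_jt^j$, write $q[u]=q_0+\sum_{j=1}^kq_ju_j$.

**Lemma 9** *Let $\ell$ be $k$-approximable and $P\in\mathcal P$. Let $\pi$ be a polynomial of degree at most $k$ with $\pi\le g_P/2$ on $T$ and $|\pi_j|\le1$ for $j\ge1$. Then*
$$\int L(y,u)\,dP(y)\ge r_P+\pi[u]\qquad\text{for all }u\in\mathbb R^k.\tag{4}$$
*Moreover, $L$ is a convex lift of $\ell$.*

**Proof** Let $\bar p=\int p_y\,dP(y)$. By (2), $|\bar p-R_P|\le g_P/4$ on $T$. Define
$$q_y=p_y-\bar p+r_P+\pi .$$
On $T$ we have
$$q_y\le\Big(\ell(y,\cdot)+\frac{g_P}4\Big)-\Big(R_P-\frac{g_P}4\Big)+r_P+\frac{g_P}2=\ell(y,\cdot).$$
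Also $\int q_y\,dP=r_P+\pi$ as an identity of polynomials.

By Bernstein's growth inequality, a polynomial of degree at most $k$ that is bounded by 1 on $T$ is bounded by $(1+\sqrt2)^k$ on the unit circle. Its coefficients are therefore at most $3^k$ in absolute value. Since $|p_y-\bar p|\le3\|\ell\|_\infty$ on $T$, the vector θ of non-constant coefficients of $q_y$ is admissible in (3). For this θ and every $t\in T$,
$$\ell(y,t)+\langle\theta,u-v(t)\rangle=\ell(y,t)-q_y(t)+q_y[u]\ge q_y[u].$$
Hence $L(y,u)\ge q_y[u]$, and integration gives (4).

The first property of a lift is immediate from (3). For the second, apply the minimax theorem to the continuous payoff $\ell(y,t)-L(y,u)$ on $T\times T$:
$$\min_{\mu\in\mathcal P}\max_{y\in T}\Big\{\int\ell(y,t)\,d\mu(t)-L(y,u)\Big\}=\max_{P\in\mathcal P}\Big\{r_P-\int L(y,u)\,dP(y)\Big\}.$$
The right side is at most zero by (4) with $\pi=0$. ■

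### 3.2 Relative Approximation of the Correntropy Induced Loss

**Proposition 10** *The loss $\ell_\sigma$ is $k_\sigma$-approximable.*

**Proof** Fix $P$. Both $g=g_P$ and $\ell_\sigma(y,\cdot)$ extend to entire functions. We first bound $g$ from below by a polynomial, and then interpolate at the roots of that polynomial.

On the disc $|z-2|\le12$ we have $|z-y|\le15$. Using $|1-e^{-w}|\le|w|e^{|w|}$ and $0\le r_P\le4$, we get on this disc
$$|\ell_\sigma(y,z)|\le A,\qquad|g(z)|\le A,\qquad\text{where }A=e^{6+225a^2}.$$
For $y\in T$ we have $(1-y)^2\le4$ and $(2-y)^2\ge(1-y)^2+1$. Therefore
$$g(2)\ge R_P(2)-R_P(1)\ge a^{-2}e^{-4a^2}(1-e^{-a^2})\ge e^{-5a^2}.$$
Put $\lambda=6+230a^2$ and $G(\zeta)=g(2+12\zeta)/A$. Then $|G|\le1$ on the closed unit disc, and $|G(0)|\ge e^{-\lambda}$.

Let $\zeta_1,\dots,\zeta_n$ be the zeros of $G$ in $|\zeta|<1/2$, with multiplicity, and set
$$\Pi(\zeta)=\prod_{i=1}^n\frac{\zeta-\zeta_i}{1-\bar\zeta_i\zeta}.$$
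The maximum principle gives $|G/\Pi|\le1$ on the unit disc. At the origin this yields $e^{-\lambda}\le2^{-n}$, so $n\le\lambda/\log2$.

The function $-\log|G/\Pi|$ is non-negative and harmonic on $|\zeta|<1/2$, and is at most λ at the origin. By Harnack's inequality it is at most $3\lambda$ on $|\zeta|\le1/4$. This smaller disc contains $\zeta=(t-2)/12$ for every $t\in T$.

Let $t_i$ be the point of $T$ nearest to $2+12\zeta_i$. For $t\in T$, the $i$-th factor of Π has modulus at least $|\zeta-\zeta_i|/2\ge|t-t_i|/24$. Thus, with $Z(t)=\prod_{i=1}^n(t-t_i)$,
$$g(t)\ge Ae^{-3\lambda}24^{-n}|Z(t)|\ge Ae^{-8\lambda}|Z(t)|,\qquad t\in T.\tag{5}$$

Let $k=k_\sigma=\lceil4\lambda\rceil$, so that $k\ge n$. Let $p_y$ be the Hermite interpolant of $\ell_\sigma(y,\cdot)$ at the $k+1$ roots of $t^{k+1-n}Z(t)$. Its coefficients are continuous in $y$. Cauchy's estimate on discs of radius 9 centered in $T$ gives $|\partial_t^{k+1}\ell_\sigma|/(k+1)!\le A\,9^{-k-1}$. By the interpolation remainder formula and (5),
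$$|\ell_\sigma(y,t)-p_y(t)|\le A\,9^{-k-1}|Z(t)|\le\tfrac19Ae^{-8\lambda}|Z(t)|\le g(t)/9 .$$
This implies (2). ■

Lemma 9 and Proposition 10 prove the upper bound in Theorem 3.

## 4. Deriving the Algorithms and Their Rates

In this section $\ell$ is any $k$-approximable loss and $L$ is given by (3). Constants $C_\ell$ depend only on $k$ and on the supremum and Lipschitz norms of $\ell$. For $\ell_\sigma$ these norms are bounded uniformly in σ, and the proofs give $C_\ell=e^{O(k)}$.

### 4.1 Lemmas

**Lemma 11** *Given $y$, $u$ and an integer $N$, the following can be computed in time polynomial in $N$ and $k$:*

1. *a vector θ with $\|\theta\|_\infty\le\Lambda$ such that $L(y,u)-L(y,u')\le\langle\theta,u-u'\rangle+C_\ell/N$ for all $u'$;*
2. *a law $\tilde\mu_u$, computed without using $y$, such that $\int\ell(y',t)\,d\tilde\mu_u(t)\le L(y',u)+C_\ell/N$ for all $y'\in T$.*

**Proof** Let $T_N$ be the grid of mesh $1/N$ in $T$. The expression in braces in (3) is Lipschitz in $t$ with constant at most $\mathrm{Lip}(\ell)+k^2\Lambda$. Restricting $t$ to $T_N$ therefore changes the inner minimum by at most $C_\ell/N$, and turns (3) into a linear program with $k+1$ variables. Its solution θ is the slope of an affine minorant of $L(y,\cdot)$ that is within $C_\ell/N$ of $L(y,\cdot)$ at $u$. This proves the first claim and also approximates $L(y,u)$.

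For the second claim, solve the matrix game with payoff $\ell(y',t)-L(y',u)$ on $T_N\times T_N$. Moving $\mu_u$ to the grid shows that its value is at most $C_\ell/N$. The Lipschitz property extends the resulting inequality to all $y'\in T$. Rounding the data of these programs to precision $1/N$ only changes $C_\ell$. ■

The next lemma is due to Wu et al. (2007). It is the case $\theta=1$ of Lemma 14 in Feng et al. (2015).

**Lemma 12** *Let $\mathcal G$ be a uniformly bounded class of functions with $\mathbb Eg^2\le c\,\mathbb Eg$ for all $g\in\mathcal G$. Suppose that $\log\mathcal N_2(\mathcal G,\eta)\le c'\eta^{-s}$ for all $\eta>0$, where $0<s<2$. Then, with confidence $1-\delta$, every $g\in\mathcal G$ satisfies*
$$\mathbb Eg\le\frac2m\sum_{i=1}^mg(x_i,y_i)+C\log(2/\delta)\,m^{-2/(2+s)},$$
*where $C$ depends only on $c$, $c'$, $s$ and the uniform bound.*

Both algorithms work in the Hilbert space $\mathbb F=\bigoplus_{j=1}^k\mathcal H_{K^j}$. By the product theorem for kernels (Aronszajn, 1950), $\|f^j\|_{K^j}\le\|f\|_K^j$. So each $f\in\mathcal H_B$ gives an element $v(f)=(f,\dots,f^k)$ of $\mathbb F$ with squared norm at most $kB^{2k}$.

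### 4.2 Proof of Theorem 4

**Proof** We run online gradient descent (Zinkevich, 2003) on the lift and average the resulting predictors (Cesa-Bianchi et al., 2004).

*Kernel classes.* Set $F^{(1)}=0$ and $\eta=B^k/(\Lambda\sqrt m)$. At step $i$, obtain $\theta_i$ from Lemma 11 at $(y_i,F^{(i)}(x_i))$ with $N=m$, and put
$$G_i=\big(\theta_{ij}K(x_i,\cdot)^j\big)_{j\le k},\qquad F^{(i+1)}=F^{(i)}-\eta G_i .$$
Let $\mu^{(i)}_x=\tilde\mu_{F^{(i)}(x)}$, and output $\hat\mu=m^{-1}\sum_i\mu^{(i)}$. Training takes $O(m^2)$ kernel evaluations and $m$ linear programs. To predict, draw $i$ uniformly and apply Lemma 11.

We have $\|G_i\|^2\le k\Lambda^2$ and $\langle G_i,F\rangle=\langle\theta_i,F(x_i)\rangle$. For $f\in\mathcal H_B$, expanding $\|F^{(i+1)}-v(f)\|^2$ and summing gives
$$\sum_i\langle G_i,F^{(i)}-v(f)\rangle\le\frac{kB^{2k}}{2\eta}+\frac{\eta mk\Lambda^2}2=k\Lambda B^k\sqrt m .$$
Combine this with both parts of Lemma 11 and with $L(y,v(t))\le\ell(y,t)$. Almost surely,
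$$\sum_i\Big\{\int\ell(y_i,t)\,d\mu^{(i)}_{x_i}(t)-\ell(y_i,f(x_i))\Big\}\le k\Lambda B^k\sqrt m+C_\ell .\tag{6}$$

Fix $f$ with risk within $1/\sqrt m$ of the infimum. The $i$-th term of (6) is bounded by $2\|\ell\|_\infty$ in absolute value. Its conditional mean given the earlier observations is $\mathcal E(\mu^{(i)})-\mathcal E(f)$. The Azuma–Hoeffding inequality now gives the stated bound.

*Linear classes.* We may assume $m\ge2d$, since otherwise the bound is trivial. Among the first $m$ inputs, one can find in polynomial time at most $d$ linearly independent vectors such that all $m$ inputs are combinations of them with coefficients in $[-2,2]$. This is the approximate barycentric spanner of Awerbuch and Kleinberg (2008). Let $D$ be the set of all such combinations.

There are at most $(m+1)^d$ choices of indices. For each choice, the probability that $\rho_X(D)<1-\gamma$ and yet all remaining inputs lie in $D$ is at most $e^{-\gamma(m-d)}$. Hence, with confidence $1-\delta/2$,
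$$\rho_X(D^c)\le\min\Big\{1,\frac{2d\log(m+1)+2\log(2/\delta)}m\Big\}\le\frac{2d+2\sqrt{\log(2/\delta)}}{\sqrt m}.$$

For $x\in D$, let $\varphi(x)$ be the coefficient vector of $x$ divided by $2\sqrt d$. Set $\varphi=0$ outside $D$, and let $K(x,x')=\langle\varphi(x),\varphi(x')\rangle$. Then $K(x,x)\le1$.

Fix a nearly optimal $f\in\mathcal H_{\rm lin}$. Almost surely it is bounded by 1 on the selected vectors, so $\|f1_D\|_K\le2d$. Also $\mathcal E(f1_D)\le\mathcal E(f)+2\|\ell\|_\infty\rho_X(D^c)$. Apply the kernel case to the other $m$ observations, with $B=2d$ and confidence $1-\delta/2$. ■

### 4.3 Proof of Theorem 5

**Proof** Let $\mathbb B=\{F\in\mathbb F:\|F_j\|_{K^j}\le B^j\text{ for all }j\}$. Choose $\hat F\in\mathbb B$ that minimizes
$$\frac1m\sum_iL(y_i,F(x_i))$$
over $\mathbb B$ to within $1/m$, and put $\hat f=\hat F_1$. The projected subgradient method, using Lemma 11, finds $\hat F$ in $O(m^2)$ steps. Constants in this proof may depend on $\ell,k,B,\kappa$ and the Complexity Assumption.

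We first show that the lift inherits the margin. Fix $x$, and put $P=\rho(\cdot\mid x)$ and $t^\star=f^\star(x)$. Then $r_P=R_P(t^\star)$ and $g_P(t)\ge\kappa(t-t^\star)^2$. Take $u$ with $|u_j|\le B^j$, and let $\Delta_j=(t-t^\star)^j[u]$. The vector Δ is bounded by a constant. By the binomial theorem,
$$u_j-(t^\star)^j=\sum_{i=1}^j\binom ji(t^\star)^{j-i}\Delta_i ,$$
so $\|u-v(t^\star)\|\le C\|\Delta\|$. Define
$$\pi(t)=c_1\Big\{2\Delta_1(t-t^\star)-\Delta_1^2+\sum_{j=2}^k2^{2-j}\operatorname{sgn}(\Delta_j)(t-t^\star)^j\Big\}.$$
Since $|t-t^\star|\le2$ on $T$, we have $\pi(t)\le kc_1(t-t^\star)^2$ there. So π satisfies the conditions of Lemma 9 for a small constant $c_1>0$. Because Δ is bounded,
$$\pi[u]=c_1\Big\{\Delta_1^2+\sum_{j=2}^k2^{2-j}|\Delta_j|\Big\}\ge c_2\|u-v(t^\star)\|^2 .$$
Now (4) and $\int L(y,v(t^\star))\,dP\le r_P$ give
$$\int\{L(y,u)-L(y,v(t^\star))\}\,dP(y)\ge c_2\|u-v(t^\star)\|^2.\tag{7}$$

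Consider the functions $h_F(x,y)=L(y,F(x))-L(y,v(f^\star(x)))$ for $F\in\mathbb B$. As $L$ is Lipschitz in $u$, they are uniformly bounded, and (7) gives $\mathbb Eh_F^2\le C\,\mathbb Eh_F$. Covering each component of $F$ separately bounds their entropy by $C\eta^{-s}$. Since $v(f^\star)\in\mathbb B$, the empirical mean of $h_{\hat F}$ is at most $1/m$. By (7) and Lemma 12, with confidence $1-\delta$,
$$c_2\|\hat f-f^\star\|_{L^2(\rho_X)}^2\le\mathbb Eh_{\hat F}\le C\log(2/\delta)\,m^{-2/(2+s)} .$$
This proves the theorem. ■

## 5. Towards the Computational Role of σ

Feng et al. (2015) interpret σ as a balance between robustness and the convergence rate. We now show that σ also sets the exponent of the running time, because it controls how flat a conditional risk can be.

### 5.1 Flat Risks Encode Parities

Let $P_+,P_-\in\mathcal P$ and $P=(P_++P_-)/2$. Let $t(\cdot)$ be an affine map from $\{\pm1\}^k$ into $T$. Draw $b$ uniformly from $\{\pm1\}^k$, put $\chi=\prod_jb_j$, and draw
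$$y\sim P+\tfrac14\chi\,(P_+-P_-).\tag{8}$$

**Definition 13** *These data form a $k$-gap for $\ell$ if $\mathbb E\,\ell(y,t(b))<r_P$.*

**Lemma 14** *If $\ell$ has a $k$-gap, then $\deg(\ell)\ge k$. Moreover, for some $\varepsilon_0>0$ independent of $d$:*

1. *every statistical query algorithm that $\varepsilon_0$-learns $\ell$ has $N/\tau^2=\Omega(d^k)$;*
2. *under the Parity Assumption, if $k$ is sufficiently large, no algorithm $\varepsilon_0$-learns $\ell$ in time $O(d^{c_0k-2})$.*

**Proof** The strict inequality survives small weak perturbations of $P_\pm$. We may therefore take these laws to have finitely many atoms, with dyadic locations and weights. Write $\mathbb E\,\ell(y,t(b))=r_P-4\varepsilon_0$.

*The degree.* Suppose that $L$ is a lift of degree less than $k$. The sign χ is orthogonal to all polynomials in $b$ of degree less than $k$. By (8), $\mathbb E[v(t(b))\mid y]$ is thus a constant vector $u$. Jensen's inequality gives
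$$\mathbb E\,\ell(y,t(b))\ge\mathbb EL(y,v(t(b)))\ge\mathbb EL(y,u)\ge\int R_P\,d\mu_u\ge r_P,$$
which is a contradiction.

*The hard distributions.* Work in dimension $d+1$, with $x=(1,b)$ and $b$ uniform on $\{\pm1\}^d$. For $|S|=k$, define $\rho_S$ by (8) with $\chi=\chi_S(b)$. Under $\rho_0$, let $y\sim P$ be independent of $x$. The linear function $x\mapsto t(b_S)$ has risk $r_P-4\varepsilon_0$ under $\rho_S$. Every predictor has risk at least $r_P$ under $\rho_0$.

*Statistical queries.* For a bounded function $Q$, the difference $\mathbb E_{\rho_S}Q-\mathbb E_{\rho_0}Q$ is the Fourier coefficient at $S$ of $b\mapsto\frac14\int Q(x,y)\,d(P_+-P_-)(y)$. Parseval's identity gives
$$\sum_{|S|=k}(\mathbb E_{\rho_S}Q-\mathbb E_{\rho_0}Q)^2\le\|Q\|_\infty^2.\tag{9}$$
Fix the algorithm's randomness and answer its queries according to $\rho_0$. By (9), these answers are valid for all but $N/\tau^2$ sets $S$. Let μ be the resulting output. Applying (9) to $Q(x,y)=\int\ell(y,t)\,d\mu_x(t)$ shows that μ succeeds for at most $\|\ell\|_\infty^2/(9\varepsilon_0^2)$ sets. Averaging over the randomness yields
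$$\frac N{\tau^2}+\frac{\|\ell\|_\infty^2}{9\varepsilon_0^2}\ge\frac23\binom dk .$$

*General algorithms.* Given a noisy parity example $(b,\beta)$, draw $y\sim P_\beta$. This produces $\rho_S$. Now replace $b_i$ by a fresh random sign. The distribution remains $\rho_S$ if $i\notin S$, and becomes $\rho_0$ if $i\in S$.

Run the learner $O(\log d)$ times on this distribution. Estimate each resulting risk to within $\varepsilon_0$ from $O(\log d)$ fresh examples. Except with probability $1/(3d)$, some estimate is at most $r_P-2\varepsilon_0$ when $i\notin S$, and all estimates are at least $r_P-\varepsilon_0$ when $i\in S$. Testing every $i$ recovers $S$ in $O(d\log^2d)$ times the learner's running time. This proves the second claim. ■

**Lemma 15** *Let $\ell$ be smooth, $P\in\mathcal P$, $t_0\in T$ and $k\ge1$. Suppose that $g_P^{(j)}(t_0)=0$ for $0\le j\le k$, and that $D(y)=\partial_t^k\ell(y,t_0)$ is not $P$-almost surely zero. Then $\ell$ has a $k$-gap.*

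**Proof** Let $t(b)=t_0+h\sum_j(1+b_j)$, where $h\ne0$ is small and its sign is chosen so that $t(b)\in T$. Since $\int D\,dP=g_P^{(k)}(t_0)=0$, the formula
$$dP_\pm=\big(1\mp\operatorname{sgn}(h)^kD/\|D\|_\infty\big)\,dP$$
defines two probability laws with average $P$.

The expectation $\mathbb E[\chi\,(t(b)-t_0)^j]$ equals 0 for $j<k$ and $k!\,h^k$ for $j=k$. Taylor's formula therefore gives, uniformly in $y$,
$$\mathbb E_b[\chi\,\ell(y,t(b))]=h^kD(y)+O(|h|^{k+1}),\qquad\mathbb E_bR_P(t(b))=r_P+O(|h|^{k+1}).$$
Under (8), it follows that
$$\mathbb E\,\ell(y,t(b))=r_P-\frac{|h|^k}{2\|D\|_\infty}\int D^2dP+O(|h|^{k+1}).$$
This is less than $r_P$ for small $h$. ■

### 5.2 Proofs of the Lower Bounds

**Proposition 16** *If $a^2\ge2$, then $\ell_\sigma$ has a $k_0$-gap, where $k_0=2\lfloor a^2/2\rfloor+1$.*

**Proof** Let $n=\lfloor a^2/2\rfloor+1\ge2$, so that $k_0=2n-1$. Let $\xi_i$ and $w_i>0$ be the nodes and weights of the $n$-point Gauss quadrature rule for the density $\pi^{-1/2}e^{-\xi^2}$. The rule is exact in degrees below $2n$. By the Hermite remainder formula, it strictly underestimates the integral of a function whose derivative of order $2n$ is positive.

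The nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{j/2}$, $1\le j<n$. Hence $|\xi_i|\le\sqrt{2n-2}\le a$.

Let $P$ put mass $w_ie^{\xi_i^2}/W$ at $\xi_i/a\in T$, where $W$ normalizes. Then
$$\int e^{-a^2(y-t)^2}dP(y)=\frac{e^{-a^2t^2}}W\sum_iw_ie^{2at\xi_i}.$$
The sum is the quadrature approximation to an integral equal to $e^{a^2t^2}$. It is at most that integral, and it has the same Taylor coefficients in $t$ below order $2n$. So $t=0$ is a global minimizer of $R_P$, and $g_P^{(j)}(0)=0$ for $j\le k_0$.

Finally, $\partial_t^{k_0}\ell_\sigma(\xi_i/a,0)$ is a nonzero multiple of the Hermite polynomial value $H_{2n-1}(\xi_i)$. The polynomial $\xi H_{2n-1}(\xi)$ has integral zero by orthogonality, and its derivative of order $2n$ is positive. Its quadrature sum is therefore negative, so $H_{2n-1}(\xi_i)\ne0$ for some $i$. Lemma 15 applies. ■

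Lemma 14 and Proposition 16 prove Theorem 6. Since $k_0>a^2-1$, they also prove the lower bound in Theorem 3, which is trivial when $a^2<2$.

The linear functions in these instances can be made arbitrarily small by decreasing $h$. The exponent is thus governed by the range of the *responses*. Keeping σ fixed and letting $M$ grow rules out a fully polynomial bound for unbounded responses, in both senses of Theorem 6.

### 5.3 Hardness of the Original Scheme

Hardness for bounded losses is known (see Yu et al., 2012). We include a proof for bounded data and constant accuracy.

**Proposition 17** *Fix $a\ge100$. Let the input space be the unit $\ell^1$ ball of $\mathbb R^d$, and let $\mathcal H=\{\langle w,\cdot\rangle:w\in[-1,1]^d\}$. It is NP-hard to approximate the value of (1) to within $10^{-3}a^{-2}$.*

**Proof** For each edge $\{i,j\}$ of a graph, include the two observations $((e_i-e_j)/2,\pm1)$. The objective equals $a^{-2}(1-V(w)/2)$, where $V(w)$ is the average over edges of $\psi((w_i-w_j)/2)$ and
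$$\psi(t)=e^{-a^2(1-t)^2}+e^{-a^2(1+t)^2}.$$
We have $\psi\ge0$ and $\psi(\pm1)\ge1$. With $r=1-|t|$, we also have $\psi(t)\le|t|+re^{-a^2r^2}+e^{-a^2}\le|t|+2/a$ on $T$.

The average of $|w_i-w_j|/2$ is convex in $w$. Its maximum is attained at a vertex of the cube, and equals the largest fraction $\gamma\ge1/2$ of edges in a cut. Hence $\gamma\le\max V\le\gamma+0.02$. The stated accuracy would give a number in $[\gamma-0.024,\gamma]$, which approximates γ within a factor 0.952. Any constant factor above 16/17 is NP-hard (Håstad, 2001). ■

## 6. Generalization to Other Loss Functions

For general smooth losses, the following lemma replaces the complex analysis in Proposition 10.

**Lemma 18** *Let $g\ge0$ be smooth on a non-degenerate compact interval $I$, with $|g^{(j)}|\ge c>0$ on $I$. Then there is a monic polynomial $Z$ of degree $j$, with all roots in $I$, such that $g\ge c|Z|/(j+1)!$ on $I$.*

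**Proof** The case $j=0$ is clear. Otherwise, for $\eta>0$ choose $t_1,\dots,t_j\in I$ to maximize
$$W(t_1,\dots,t_j)=\frac{\prod_{i<l}|t_i-t_l|}{\prod_i(g(t_i)+\eta)}.$$
These points are distinct. Let $t_0$ be any other point of $I$. The mean value theorem for divided differences gives
$$\frac c{j!}\le|g[t_0,\dots,t_j]|\le\sum_{i=0}^jA_i,\qquad A_i=\frac{g(t_i)+\eta}{\prod_{l\ne i}|t_i-t_l|}.$$
Up to a factor independent of $i$, the number $A_i$ equals $W$ evaluated at the $j$ points other than $t_i$. By maximality, $A_i\le A_0$. Hence
$$g(t_0)+\eta\ge\frac c{(j+1)!}\prod_{l=1}^j|t_0-t_l| ,$$
and this holds trivially at the chosen points as well. Let $\eta\to0$ along a sequence for which the chosen points converge. ■

**Proof of Theorem 7** Suppose that there is no flat minimum. Each map $(P,t)\mapsto g_P^{(j)}(t)$ is continuous on the compact space $\mathcal P\times T$, and these maps have no common zero. So there are $n$ and $c>0$ with
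$$\max_{0\le j\le n}|g_P^{(j)}(t)|\ge2c\qquad\text{for all }P,t.\tag{10}$$
The derivatives up to order $n+1$ are bounded uniformly in $P$. We can therefore split $T$ into $J$ intervals, with $J$ independent of $P$, on each of which some derivative of order at most $n$ stays at least $c$ in modulus.

Apply Lemma 18 on each interval and multiply the resulting polynomials. Each is bounded by $2^n$ on $T$. We obtain a monic polynomial $Z$ of degree $\nu\le nJ$, with roots in $T$, such that
$$g_P\ge c'|Z|\ \text{ on }T,\qquad c'=c\,2^{-nJ}/(n+1)! .$$

Newton's interpolation formula gives $\ell(y,t)=p^0_y(t)+Z(t)h_y(t)$. Here $p_y^0$ has degree less than ν, and $h_y(t)$ is the divided difference of $\ell(y,\cdot)$ at $t$ and the roots of $Z$. We have $|h_y'|\le\|\partial_t^{\nu+1}\ell\|_\infty/(\nu+1)!$, which is bounded independently of $P$ and $y$. Thus the Bernstein polynomial $\tilde h_y$ of $h_y$, of a degree depending only on $\ell$, approximates $h_y$ to within $c'/4$ on $T$.

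The polynomials $p_y=p_y^0+Z\tilde h_y$ are continuous in $y$, have bounded degree, and satisfy (2). So $\ell$ is $k$-approximable for some $k$. Lemma 9 and Subsection 4.2 give the first assertion.

For the second, let $(P,t_0)$ be a flat minimum and take $y_0$ in the support of $P$. By hypothesis, $\partial_t^k\ell(y_0,t_0)\ne0$ for infinitely many $k$. For each such $k$, continuity in $y$ shows that Lemma 15 applies. Lemma 14 then excludes every finite degree and every fixed polynomial bound. ■

**Corollary 19** *The following losses have a convex lift of finite degree and are tractable:*

1. *every loss $\phi(y-t)$ with φ non-constant and real analytic on $\mathbb R$ and $\phi'(r)\to0$ as $|r|\to\infty$;*
2. *every loss in an open dense subset of $C^\infty(T\times T)$.*

**Proof** In the first case, $R_P$ is analytic on $\mathbb R$, so a flat minimum would make it constant. The convolution of $\phi'$ with the reflection of $P$ would then vanish. The Fourier transform of $P$ is entire and not identically zero. Hence the distributional Fourier transform of $\phi'$ would have discrete support.

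Convolve $\phi'$ with a Schwartz function whose transform equals 1 near one point of this support and vanishes near the others. The result is a polynomial times $e^{i\omega r}$. It also tends to zero at infinity, so it vanishes. Thus the support is empty and $\phi'=0$, a contradiction.

For the second case, take the set of losses with no flat minimum. It is open, because (10) persists with a smaller $c$ under perturbations that are small in $C^n$. To see that it is dense, fix any $n\ge1$ and add $\omega^{1/2-n}\cos(\omega t)$ to a given loss. This perturbation tends to zero in $C^{n-1}$ as $\omega\to\infty$. For large ω, at every point, every conditional risk of the perturbed loss has a nonzero derivative of order $n$ or $n+1$. ■

The first case includes the Cauchy and Geman–McClure losses and all finite mixtures of correntropy induced losses. By the second case, analyticity is not necessary for tractability. Nor is it sufficient: the loss $1-\cos(\pi(y-t))$ has constant risk under the uniform law on $T$, and so falls on the hard side of Theorem 7.

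## 7. Concluding Remarks

For bounded responses, the non-convexity of the correntropy induced loss can be removed exactly. The price is a lift of degree of order $1+M^2/\sigma^2$, and the same quantity governs the exponent of the dimension in the cost of learning. For smooth losses in general, the obstruction to efficient learning is a flat minimum of a conditional risk.

The results have three limitations. The constants in the upper bounds are large, and we do not claim that the algorithm is practical as analyzed. The lower bounds for general algorithms depend on the Parity Assumption, although those for lifts and statistical queries are unconditional. Theorem 7 does not classify non-smooth losses, or losses that have both a flat minimum and a terminating Taylor series.
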